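# Optimizing Value-Driven Ambiguity Sets for Robust MDPs with Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) turns a confidence region for the transition probabilities into a guarantee on the return. The guarantee improves greatly when the region is shaped by the value function, but the value function has to be computed from the same data. The sharpest known results break this circle by assuming that different state-action pairs are sampled independently. That assumption fails when one sample of exogenous noise, such as past demand, drives every transition. We show that independence is unnecessary. Our algorithm reshapes the ambiguity sets in a number of rounds logarithmic in the horizon $H$. Under arbitrary dependence between pairs, its guarantee at every state is essentially that of a Hellinger ball with squared radius $\tilde O(1/n)$ around the *true* model. A refinement has the same leading term as the optimal rate for independent samples. A new algorithm is needed for this. On an explicit problem, ordinary RMDPs require $\Omega(H^2)$ noise samples, whatever their divergence and radius, while ours requires $\tilde O(H)$.

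## 1 Introduction

The transition probabilities of a Markov decision process (MDP) usually have to be estimated. Before deploying a policy computed from a small dataset, one wants a lower bound on its true return that holds with high confidence.

Robust MDPs provide such bounds [3, 4]. In each Bellman update, an adversarial nature solves
$$\min_{q\in\mathcal P}\ q^{\mathsf T}z,$$
where $z$ lists the values of the possible transitions and $\mathcal P$ is a confidence region. With $S$ states and $n$ samples, the usual $L_1$ region has radius of order $\sqrt{S/n}$, although only the direction $z$ matters. Russel, Behzadian and Petrik [1] therefore proposed to shape $\mathcal P$ according to $z$, and posed the problem of finding the sets with the highest guaranteed return (see also [2]). They also identified the obstacle: the sets depend on the value function, and the value function depends on the sets.

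This circularity causes no statistical difficulty in the Bayesian setting [5, 6]. In the frequentist setting it is handled by leave-one-out arguments [7, 8, 9], most sharply by Zurek and Chen [10]. These arguments need the samples of each state-action pair to be independent of all the others.

Many control problems have the opposite structure. The next state is a known function of the state, the action and a disturbance, and the data are $n$ past disturbances. Inventory management, one of the domains in [1], is an example. Every pair then sees the same $n$ observations. A confidence region for the whole disturbance law remains valid, but its size grows with the alphabet or dimension of the noise [11, 12]. Using fresh data for each Bellman update costs a factor of the horizon $H$. Variance-reduced value iteration [13, 14] relies on concentration for one pair at a time, but gives worst-case bounds that need $n\gtrsim H^2$. A recent model-free method [15] covers smaller $n$, up to logarithms, for a generative model. We do not know whether it tolerates shared noise.

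As the main contribution, we give 1) confidence regions whose guarantee, at every state of every MDP and under arbitrary dependence between pairs, loses only logarithmic factors in $S$ and $H$ (Theorem 3.3), and 2) a refinement in which these factors leave the leading term, so that it matches the optimal rate of [10] for independent samples (Theorem 4.2). As a secondary contribution, we bound what any rectangular confidence region can guarantee (Theorem 4.3), and show that ordinary RMDPs and the plug-in method fail under shared noise (Theorem 5.1).

Several ingredients are known. Comparing an empirical Bellman iteration with a deterministic one is standard [16]. Bounding a mean through a band for its distribution function goes back to Anderson [17], and recentering at a reference value function is from [13]. Our midpoint schedule resembles the memory-saving recursions of Hirschberg [18] and Griewank [19]. To our knowledge, its statistical use, with radii that shrink from round to round, is new.

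## 2 Framework

The MDP has $S$ states, $A$ actions and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A pair $i=(s,a)$ has a known set $\mathcal S_i$ of admissible successors, known rewards $r_i(s')\in[0,1]$, and an unknown transition law $p_i^\star$ in the simplex $\Delta_i$ over $\mathcal S_i$. We write $V^\pi$ and $V^\star$ for the true value functions. For $v\in\mathbb R^S$, let $z_i(v)=r_i+\gamma v$, restricted to $\mathcal S_i$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm.

Compact sets $\mathcal P_i\subseteq\Delta_i$ define the operator
$$(T_{\mathcal P}v)(s)=\max_a\min_{q\in\mathcal P_{s,a}}q^{\mathsf T}z_{s,a}(v).$$
It is a monotone contraction, and its fixed point $V_{\mathcal P}$ is the *guarantee*. We use three standard facts [3, 4].

- If $v\le T_{\mathcal P}v$, then $v\le V_{\mathcal P}$. The same holds with both inequalities reversed.
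- If $p_i^\star\in\mathcal P_i$ for all $i$, then the robust optimal policy $\hat\pi$ satisfies $V^{\hat\pi}\ge V_{\mathcal P}$.
- $V_{\mathcal P}$ is the optimal value of the ordinary MDP formed by nature's minimizers at $V_{\mathcal P}$.

**Data.** The data consist of independent batches. In each batch, pair $i$ has $m_i$ successors drawn i.i.d. from $p_i^\star$. *The joint law across pairs within a batch is arbitrary.*

The main example is the **scenario model**. Here $\xi_1,\dots,\xi_n$ are i.i.d. from an unknown law on any measurable space, and the samples of pair $i$ are $F_i(\xi_1),\dots,F_i(\xi_n)$ for a known map $F_i$. Dividing the scenarios produces the batches. Independent sampling is the special case in which $\xi$ has one independent coordinate for each pair.

**Research objective.** We seek sets that contain $p^\star$ with probability $1-\delta$ and make $V_{\mathcal P}$ as large as possible. Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Our benchmark $V_\omega$ is the guarantee of the sets
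$$\{q\in\Delta_i: h(p_i^\star,q)\le\omega_i\}.$$
These are centered at the truth, so they cannot be computed. With $\omega_i^2$ of order $1/n$, they describe the models that $n$ samples cannot reliably distinguish from $p_i^\star$.

## 3 Value-Function Driven Ambiguity Sets

In this section, we define sets shaped by a vector $z$, and then show how to choose that vector. Let
$$\varphi(u)=\arcsin\sqrt u,\qquad g_\psi(u)=\sin^2\big((\varphi(u)-\psi)_+\big).$$
For a center $p$ and a radius $\psi\ge0$, we constrain only the upper level sets of $z$:
$$\mathcal P(p,\psi,z)=\{q\in\Delta_i:\ q(z>x)\ge g_\psi(p(z>x))\text{ for all }x\}.$$
This is a polytope. Write $\rho(p,\psi,z)$ for the minimum of $q^{\mathsf T}z$ over it.

**Lemma 3.1.** *We have*
$$\rho(p,\psi,z)=\min z+\int_{\min z}^{\max z}g_\psi(p(z>x))\,dx. \tag{1}$$
*This is nondecreasing in $z$, nonincreasing in $\psi$, and equal to $p^{\mathsf T}z$ at $\psi=0$. For $\psi>0$, some minimizer satisfies $h(p,q)^2\le7\psi^2\max\{1,\log(e/\psi)\}$.*

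*Proof.* Writing $q^{\mathsf T}z$ as an integral of tail probabilities gives "$\ge$" in (1). Number the successors $1,\dots,k$ in decreasing order of $z$, and put $u_j=p_1+\dots+p_j$ and $g=g_\psi$. Equality is attained by
$$q_j=g(u_j)-g(u_{j-1})\quad(j<k),\qquad q_k=1-g(u_{k-1}).$$
For any $x_0\le\min z$, the right side of (1) equals $x_0+\int_{x_0}^\infty\nu(\{z>x\})\,dx$. Here $\nu(\mathcal S_i)=1$ and $\nu(B)=g(p(B))$ for other sets $B$. Since $\nu$ is monotone, so is $\rho$ in $z$. The claims about $\psi$ follow from (1).

The Hellinger bound is trivial for $\psi>\pi/4$, because $h^2\le2$. Let $\psi\le\pi/4$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous, and $1-g(1)=\sin^2\psi$. Hence
$$h(p,q)^2\le\psi^2+\int_0^1\big(1-\sqrt{g'(u)}\big)^2du.$$
Substitute $u=\sin^2\theta$. Then $du=\sin2\theta\,d\theta$ and $g'=\sin(2(\theta-\psi)_+)/\sin2\theta$, so $|g'-1|\le2\psi/\sin2\theta$. Use $(1-\sqrt{g'})^2\le\min\{|g'-1|,|g'-1|^2\}$, symmetry about $\pi/4$, and $\sin2\theta\ge4\theta/\pi$ on $[0,\pi/4]$. The integral is then at most
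$$2\int_0^{\pi/4}\min\{2\psi,\pi\psi^2/\theta\}\,d\theta\le4\psi^2+2\pi\psi^2\log(1/\psi).\qquad\blacksquare$$

Fix $\Lambda\ge1$ and put $\epsilon_i=\sqrt{\Lambda/m_i}$. For an integer $k\ge0$, define
$$(T_kv)(s)=\max_a\rho\big(p^\star_{s,a},\,k\epsilon_{s,a},\,z_{s,a}(v)\big).$$
Define $\hat T_k$ in the same way, with the empirical laws $\hat p_i$ of one batch in place of $p_i^\star$. (If $m_i=0$, take $\epsilon_i=\pi/2$ and any $\hat p_i$.) All these operators are monotone. Moreover $T_{k+1}\le T_k$, and $T_0$ is the true Bellman operator.

**Lemma 3.2.** *Let $f$ be independent of the batch, and let $k,d\ge1$. With probability at least $1-2dS^2Ae^{-\Lambda}$,*
$$T_{k+1}^df\le\hat T_k^df\le T_{k-1}^df.$$

*Proof.* Bernoulli laws satisfy
$$\mathrm{KL}(u\|u')\ge-2\log\cos(\varphi(u)-\varphi(u'))\ge(\varphi(u)-\varphi(u'))^2.$$
The first step is the comparison of relative entropy with the Rényi divergence of order $1/2$. By Chernoff's bound, for a fixed set $B$, each of the two inequalities
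$$-\epsilon_i\le\varphi(\hat p_i(B))-\varphi(p_i^\star(B))\le\epsilon_i \tag{2}$$
fails with probability at most $e^{-\Lambda}$.

Condition on $f$. The vectors $T_{k\pm1}^tf$ are then deterministic. For all $i$ and $0\le t<d$, impose the left inequality on the level sets of $z_i(T_{k+1}^tf)$ and the right inequality on those of $z_i(T_{k-1}^tf)$. These are at most $2dS^2A$ events. By (1), they give
$$\hat T_kT_{k+1}^tf\ge T_{k+1}^{t+1}f,\qquad \hat T_kT_{k-1}^tf\le T_{k-1}^{t+1}f.$$
Induction on $t$, using the monotonicity of $\hat T_k$, finishes the proof. ∎

The lemma needs no independence between pairs, and one batch serves for any number of steps. However, it controls only *values*. To certify a *policy* we need the one-step inequality $v\le T_0v$, and Section 5 shows that the empirical robust solution can be badly wrong about its own policy.

### 3.1 Optimizing the Shaping Vector

We obtain the one-step inequality by halving. Suppose that $f''\le T_k^{2d}f$. With a fresh batch, estimate the vector $f'$ that lies $d$ steps after $f$, using a slightly smaller radius. Then $f'$ is high enough to support $f''$ and low enough to be supported by $f$. One $2d$-step inequality has become two $d$-step inequalities. All intervals of the same length can be halved with the same batch.

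> **Algorithm 1: Midpoint shaping.**
> *Input:* an integer $L\ge0$ and batches $0,\dots,L+1$.
> 1. Set $K=2^L$ and $f_0=0$.
> 2. For $j=0,\dots,L$, put $d=2^{L-j}$. For every odd multiple $t\le K$ of $d$, use batch $j$ to compute $f_t=\hat T_{2(L-j)+3}^{\,d}\,f_{t-d}$.
> 3. Set $v=\max_{0\le t\le K}f_t$, componentwise.
> 4. Using batch $L+1$, return $\hat{\mathcal P}_i=\mathcal P(\hat p_i,\epsilon_i,z_i(v))$.

The algorithm applies a robust Bellman operator $(1+L/2)K$ times. Each application needs one sort per pair.

**Theorem 3.3.** *Let $\Lambda=\log\big((L+4)KS^2A/\delta\big)$ and*
$$\omega_i^2=\frac{28(L+2)^2\,\Lambda\,\log(em_i)}{m_i},$$
*with $\omega_i=\infty$ if $m_i=0$. Whatever the dependence between pairs, the following holds with probability at least $1-\delta$. Every $\hat{\mathcal P}_i$ contains $p_i^\star$, we have $v\le T_{\hat{\mathcal P}}v$, and*
$$V_\omega-\gamma^KH\ \le\ v\ \le\ V_{\hat{\mathcal P}}\ \le\ V^{\hat\pi}.$$

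*Proof.* Put $k_j=2(L-j)+2$, so that $k_{j-1}=k_j+2$. In round $j$, the vector $f_{t-d}$ depends only on earlier batches. Lemma 3.2 therefore gives, for every $f_t$ computed in that round,
$$T_{k_{j-1}}^df_{t-d}\le f_t\le T_{k_j}^df_{t-d}. \tag{3}$$
In the last batch, impose both sides of (2) on the level sets of $z_i(v)$.

In units of $S^2Ae^{-\Lambda}$, the failure probability is at most $2K$ in round $0$, at most $K$ in each later round, and at most $2$ in the last batch. The total is at most $\delta$. Assume that nothing fails.

We claim that after round $j$, with $d=2^{L-j}$,
$$f_t\le T_{k_j}^df_{t-d}\qquad\text{for all }t\in\{d,2d,\dots,K\}. \tag{4}$$
For odd multiples of $d$, this is the right side of (3). That covers $j=0$. Let $j\ge1$, and let $t$ be an even multiple of $d$. Apply (4) for round $j-1$, and then the left side of (3) to $f_{t-d}$:
$$f_t\le T_{k_{j-1}}^d\big(T_{k_{j-1}}^df_{t-2d}\big)\le T_{k_{j-1}}^df_{t-d}\le T_{k_j}^df_{t-d}.$$
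This proves the claim.

At $j=L$, it gives $f_t\le T_2f_{t-1}\le T_2v$ for every $t\ge1$. Also $f_0=0\le T_2v$. Hence $v\le T_2v$. In the last batch, the left side of (2) gives $T_2v\le\hat T_1v=T_{\hat{\mathcal P}}v$. The right side gives $p_i^\star\in\hat{\mathcal P}_i$. Thus $v\le V_{\hat{\mathcal P}}\le V^{\hat\pi}$.

Finally, (3) for round $0$ gives $v\ge f_K\ge T_{2L+4}^K0$. When $m_i\ge1$, the radius $(2L+4)\epsilon_i$ is at least $m_i^{-1/2}$. By Lemma 3.1, nature's minimizers in $T_{2L+4}$ therefore lie within Hellinger distance $\omega_i$ of $p_i^\star$. So $T_{2L+4}$ dominates the operator that defines $V_\omega$, and contraction gives $T_{2L+4}^K0\ge V_\omega-\gamma^KH$. ∎

The theorem needs no minimum sample size, and the counts $m_i$ may differ arbitrarily. It compares values state by state, so a poorly sampled pair matters only where the benchmark policy uses it.

## 4 Size of Ambiguity Sets

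In this section, we convert the radii into bounds on the return, remove the extra logarithms from the leading term, and give a converse. We use the scenario model with $n\ge3$. The letter $C$ denotes absolute constants. Put
$$L=\lceil\log_2(H\log n)\rceil,\qquad\beta=\log\frac{18SA}{\delta},\qquad\iota=(L+2)^3(\beta+\log K)\log n.$$
Then $\gamma^K\le1/n$. Dividing a constant fraction of the scenarios into $L+2$ nonempty, equal batches gives a common radius with $\omega^2\le C\iota/n$.

**Lemma 4.1.** *Fix a deterministic stationary policy. Let $V_P$ and $V_Q$ be its values under two kernels whose rows are within Hellinger distance $\omega$.*

*(a) For rewards in $[0,1]$, $\|V_P-V_Q\|\le\sqrt8\,\omega H^{3/2}$.*

*(b) If the rewards are nonnegative and depend only on the pair, and $\omega\sqrt H\le1/6$, then $\|V_P-V_Q\|\le6\omega\sqrt H\,\|V_P\|$.*

*Proof.* We may assume $\omega^2\le2$. Stop the process after an independent number $\tau$ of transitions, where $\Pr(\tau>t)=\gamma^t$. The value is the mean of the total reward $R$. Given $\tau=t$, the two path laws have Hellinger affinity at least $(1-\omega^2/2)^t\ge1-t\omega^2/2$. The squared Hellinger distance between the stopped path laws is thus at most $H\omega^2$. By Cauchy–Schwarz,
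$$|E_PR-E_QR|\le\omega\sqrt{2H(E_PR^2+E_QR^2)}.$$
For (a), use $ER^2\le E\tau^2\le2H^2$.

For (b), write $R=\sum_{t<\tau}c_t$, so that $R^2\le2\sum_{t<\tau}c_t\sum_{t\le t'<\tau}c_{t'}$. The Markov property gives $ER^2\le2\|V\|^2$ under either kernel. Hence $\|V_P-V_Q\|\le2\omega\sqrt H(\|V_P\|+\|V_Q\|)$. This forces $\|V_Q\|\le2\|V_P\|$, and (b) follows. ∎

By part (a), Algorithm 1 guarantees $V^\star-C\sqrt{H^3\iota/n}$ for every $n$. The next result improves on this.

Let $\pi^\star$ be a deterministic optimal policy, let $P_\star$ be its transition matrix, and put $G=(I-\gamma P_\star)^{-1}$. Let $\sigma(s)$ be the standard deviation of $z_i(V^\star)$ under $p_i^\star$ for $i=(s,\pi^\star(s))$. For the stopped process above, the law of total variance gives $G\sigma^2\le2H^2$. Since the rows of $G$ sum to $H$, it follows that $G\sigma\le\sqrt2H^{3/2}$.

**Theorem 4.2.** *One can compute sets $\hat{\mathcal P}_i$ from $n$ scenarios such that, with probability at least $1-\delta$, they contain $p^\star$ and*
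$$V^\star-V^{\hat\pi}\ \le\ V^\star-V_{\hat{\mathcal P}}\ \le\ C\sqrt{\frac\beta n}\;G\sigma+C\,\frac{H^2\iota}{n}.$$

*Proof.* Divide the scenarios into thirds, and allow failure probability $\delta/3$ for each. Let $\omega$ be the radius of Theorem 3.3 for one third, so that $\beta/n\le\omega^2$. If $\omega\sqrt H>1/6$, the bound is trivial and we return the full simplices. Otherwise $\omega^2\le C\iota/n$, and we proceed in three steps.

*Step 1: an optimistic reference.* Run lines 1–3 of Algorithm 1 with three changes: use $-\rho(p,\psi,-z)$ in place of $\rho(p,\psi,z)$, start from $f_0=H\mathbf 1$, and take a minimum in line 3. The proof of Theorem 3.3 applies with its inequalities reversed. It gives $v\in[0,H]^S$ with $v\ge T_0v$. Moreover, $v$ exceeds by at most $H/n$ the value of some policy under some kernel within distance $\omega$ of $p^\star$. By Lemma 4.1(a),
$$0\le e:=v-V^\star\le\bar e:=4\omega H^{3/2}.$$

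Since $v\ge T_0v$, we have $e\ge\gamma P_\star e$. With squares taken componentwise,
$$\gamma^2\operatorname{Var}_{P_\star}(e)\le\gamma P_\star e^2-(\gamma P_\star e)^2\le-(I-\gamma P_\star)e^2+2\bar e\,(I-\gamma P_\star)e.$$
Applying $G$ bounds the left side by $2\bar ee-e^2\le\bar e^2$. Cauchy–Schwarz then gives
$$G\sqrt{\gamma^2\operatorname{Var}_{P_\star}(e)}\le\sqrt H\,\bar e. \tag{5}$$

*Step 2: one accurate estimate per pair.* We use the empirical Bernstein inequalities [20, Theorems 4 and 10]. Consider $N\ge2$ i.i.d. variables in $[0,H]$, with standard deviation $s$ and sample standard deviation $\hat s$. With probability at least $1-6e^{-\beta}$, the sample mean is within
$$\hat s\sqrt{2\beta/N}+\frac{7H\beta}{3(N-1)}$$
of the true mean, and $\hat s\le s+H\sqrt{2\beta/(N-1)}$.

Apply this to $z_i(v)$ on the second third. Let $\lambda_i$ be the lower endpoint, truncated at zero. For all $i$,
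$$0\le\eta_i:=p_i^{\star\mathsf T}z_i(v)-\lambda_i\le C\Big(\operatorname{sd}_{p_i^\star}(z_i(v))\sqrt{\beta/n}+H\beta/n\Big).$$
A subscript $\star$ will denote restriction to the pairs of $\pi^\star$. Since $z_i(v)=z_i(V^\star)+\gamma e$, the triangle inequality and (5) yield
$$G\eta_\star\le C\sqrt{\beta/n}\,G\sigma+C\omega^2H^2\le C\omega H^{3/2}. \tag{6}$$

*Step 3: a pessimistic correction.* For $i=(s,a)$, put $c_i=v(s)-\lambda_i$. It lies in $[0,H]$, because $v\ge T_0v$. On the last third, run Algorithm 1 with the rewards $1-c_i/H$. Let $v'$ and $\mathcal P'$ be its output, and put $u=H(v'-H\mathbf 1)$. The inequality $v'\le T_{\mathcal P'}v'$ of Theorem 3.3 becomes
$$u(s)\le\max_a\Big[-c_{s,a}+\gamma\min_{q\in\mathcal P'_{s,a}}q^{\mathsf T}u\Big].$$
Return
$$\hat{\mathcal P}_i=\mathcal P_i'\cap\{q:q^{\mathsf T}z_i(v)\ge\lambda_i\}.$$
These sets contain $p^\star$. Each $q\in\hat{\mathcal P}_i$ satisfies $q^{\mathsf T}z_i(v+u)\ge v(s)-c_i+\gamma q^{\mathsf T}u$. Hence $v+u\le T_{\hat{\mathcal P}}(v+u)$, and $V_{\hat{\mathcal P}}\ge v+u$.

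It remains to bound $u$ from below. Theorem 3.3 gives $u\ge-U_Q-H^2/n$, where $U_Q$ is the discounted sum of the costs $c$ under $\pi^\star$ and some kernel $Q$ within distance $\omega$ of $p^\star$. Since $c_\star=(I-\gamma P_\star)e+\eta_\star$, the corresponding true cost is
$$U=e+G\eta_\star.$$
By (6), $\|U\|\le C\omega H^{3/2}$. Lemma 4.1(b) gives $\|U_Q-U\|\le C\omega^2H^2$. Therefore
$$v+u\ge V^\star-G\eta_\star-C\omega^2H^2,$$
and (6) completes the proof. ∎

A guarantee within $\varepsilon$ of optimal thus takes
$$n=O\big(H^3\varepsilon^{-2}\beta+H^2\varepsilon^{-1}\iota\big)$$
scenarios in total, whatever the dimension of the noise. The first term dominates for $\varepsilon\le H\beta/\iota$. Independent sampling is a special case of our model, and there every algorithm needs $\Omega(H^3\varepsilon^{-2}\log(SA/(8\delta)))$ samples per pair in the worst case [10]. That lower bound holds for $S\ge2$, $A\ge3$, $\gamma\ge1/2$, $\delta\le1/4$ and $\varepsilon\le H/54$. In the range where both apply, sharing the noise costs only a constant factor.

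### 4.1 Limits of Rectangular Confidence Regions

The Hellinger benchmark is also close to the best possible on each individual problem. The following change of measure is in the spirit of the asymptotic optimality theorem of [21].

**Theorem 4.3.** *Assume that each $F_i$ maps onto $\mathcal S_i$. Let $\hat{\mathcal P}$ be any construction with $\Pr(p_i^\star\in\hat{\mathcal P}_i)\ge1-\alpha$ for every $i$ and every noise law. Let $V^-$ be the guarantee of the sets*
$$\Big\{q\in\Delta_i:\ q\ge p_i^\star/2,\quad h(p_i^\star,q)^2\le\frac{\log(1/\alpha)}{12n}\Big\}.$$
*Under every noise law, $V_{\hat{\mathcal P}}\le V^-$ with probability at least $1-SA\alpha^{1/4}$.*

*Proof.* Fix $i$, put $p=p_i^\star$, and let $q$ be nature's minimizer at $V^-$. Reweight the noise law $\mu$ by $(q/p)(F_i(\xi))$. For each successor $s'$ with $p(s')=0$, add mass $q(s')$ at a point of $F_i^{-1}(s')$. Under the resulting law $\mu'$, pair $i$ has law $q$. Since $q\ge p/2$,
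$$E_{\mu'}\Big(\frac{d\mu}{d\mu'}\Big)^2=1+\sum_{s':\,q(s')>0}\frac{(p(s')-q(s'))^2}{q(s')}\le1+6h(p,q)^2.$$
Cauchy–Schwarz gives
$$\Pr\nolimits_\mu(q\notin\hat{\mathcal P}_i)\le\big(\alpha\,e^{6nh(p,q)^2}\big)^{1/2}\le\alpha^{1/4}.$$
If every $\hat{\mathcal P}_i$ contains its minimizer, then $T_{\hat{\mathcal P}}V^-\le V^-$, so $V_{\hat{\mathcal P}}\le V^-$. ∎

When $\alpha$ is polynomially small in $SA$, the sets in Theorems 3.3 and 4.3 differ only by logarithmic factors in the radius and by the restriction $q\ge p_i^\star/2$.

## 5 Evaluation on a Hard Instance

In this section, we show that tuning an ordinary RMDP cannot replace Algorithm 1. We consider ambiguity sets built once, from all the data, such that
$$\min_{q\in\hat{\mathcal P}_i}q(B)=\ell(\hat p_i(B))\quad\text{for every nonempty proper }B\subset\mathcal S_i, \tag{7}$$
where $\ell$ is convex and $0\le\ell(u)\le u$. The function $\ell$ may depend on the data and on $|\mathcal S_i|$.

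Every $f$-divergence ball has this form, including the $L_1$, relative entropy, $\chi^2$ and Hellinger balls. Indeed, data processing reduces the minimum to two outcomes, and joint convexity of the divergence makes $\ell$ convex. The plug-in method corresponds to $\ell(u)=u$.

**The instance.** Let $n\ge H\ge4$ and $M=\lceil nH^2\rceil$. There are *tracks* $0,\dots,M$, with reward $0$, and *goals* $1,\dots,M$, which are known to be absorbing and have reward $1$. The noise is $\xi=(J,Y)$. The label $J$ is uniform on $\{1,\dots,M\}$, and $Y$ is an independent Bernoulli variable with mean $1/H$. Track $j$ has two actions.

- **Wait** moves to goal $J$ if $Y=1$ or $J=j$, and otherwise stays at $j$.
- **Switch** moves to track $J$. All tracks are admissible successors.

Both actions have $M+1$ admissible successors. Waiting forever with success probability $x$ is worth
$$W(x)=\frac{Hy}{1+y},\qquad y=\gamma Hx.$$
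In particular, $V^\star(0)\ge W(1/H)\ge3H/8$.

**Theorem 5.1.** *With probability at least $1-e^{-n/(3H)}$, every RMDP satisfying (7) has*
$$V^{\hat\pi}(0)\le1\qquad\text{or}\qquad V_{\hat{\mathcal P}}(0)\le40\,n/H.$$
*For the plug-in method, the first alternative holds whenever $n<H(H-1)/20$.*

*Proof.* Let $N$ count the scenarios with $Y=1$. By Chernoff's bound, $N\le2n/H\le n/2$ with the stated probability. Let $I$ be the set of labels that occur with $Y=0$. Waiting has exactly $N$ empirical successes on tracks outside $I$, and at least $N+1$ on tracks in $I$. Put
$$x=\ell(N/n),\qquad w=W(x),\qquad w'=W\big(\ell((N+1)/n)\big).$$

Let $b$ be the robust value of switching from track $0$. The switching sets of different tracks may differ, so we work with a lower bound common to all of them. Every track has robust value at least $w$, and tracks in $I$ have value at least $w'$. The empirical law of $J$ gives $I$ mass at least $1-N/n$. By (7), switching from any track is therefore worth at least
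$$\underline b=\gamma\big(w+\ell(1-N/n)(w'-w)\big).$$

Suppose that $\underline b>w$. Waiting can be optimal at a track outside $I$ only if that track has value $w$. So $\hat\pi$ switches at all these tracks. In truth, each switch enters $I$ with probability at most $n/M$, and no reward is earned before then. Thus $V^{\hat\pi}(0)\le nH^2/M\le1$.

Suppose that $\underline b\le w$. We first bound $w$. If $w>0$, then $N\ge1$ and
$$\ell(1-N/n)\,(w'/w-1)\le1/(H-1).$$
Convexity makes $\ell(u)/u$ nondecreasing, so $\ell((N+1)/n)\ge(1+1/N)x$. Since $y=\gamma Hx\le2$,
$$\frac{w'}w-1\ge\frac1{N+Ny+y}\ge\frac1{5N}.$$
Hence
$$\ell(1-N/n)\le\frac{5N}{H-1}. \tag{8}$$
Using the monotonicity of $\ell(u)/u$ again, $x\le10N^2/(n(H-1))$. It follows that
$$w\le H(H-1)x\le10HN^2/n\le40n/H.$$
This bound is trivial if $w=0$.

If $\hat\pi$ waits at track $0$, then $V_{\hat{\mathcal P}}(0)=w$ and we are done. If it switches there, then $V_{\hat{\mathcal P}}(0)=b$. All tracks have the same switching data, and we take the construction to assign them the same set, as every divergence ball does. Then $b$ is the value of switching from every track. Either $b\le w$, which gives the second alternative, or $b>w$, and the argument of the first case gives $V^{\hat\pi}(0)\le1$.

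For the plug-in method, $w=0$ implies $\underline b>0$. If $w>0$, the left side of (8) is at least $1/2$, which is impossible when $n<H(H-1)/20$. So $\underline b>w$ in both cases. ∎

The last case of the proof uses one convention, which we regard as part of (7): pairs with identical successors and identical samples receive identical sets.

The failure has a simple cause. Tracks whose labels were observed look slightly better than the rest, and in the empirical model a switch almost always reaches one. In reality it almost never does. As a result, an ordinary RMDP needs $\Omega(H^2)$ scenarios to give a true guarantee of $H/4$, even if its radius is chosen with knowledge of the truth. By Theorem 3.3 and Lemma 4.1(a), Algorithm 1 gives that guarantee with $H\operatorname{polylog}(H/\delta)$ scenarios. The instance also shows that the optimality of the plug-in method [10] depends on independent sampling.

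## 6 Conclusion

We showed that logarithmically many rounds of reshaping resolve the circular dependence between ambiguity sets and value functions, with no assumption on how the samples of different pairs are related. The resulting confidence regions compete at every state with small Hellinger balls around the true model, and a refinement attains the leading term of the optimal rate. Standard divergence balls cannot do this when the noise is shared.

Our results require independent batches, and the converse in Theorem 4.3 applies only to rectangular confidence regions. We do not know whether the factors of $\log H$ in Theorem 3.3 are necessary.
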